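# Differential Stability of Solutions to Total Variation Regularized Problems with Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares problems on $\mathbb R^n$, $2\le n\le 7$, regularized by the total variation, for observation operators with real analytic kernels. Every solution takes finitely many values, and the fitted observation is conically differentiable at every datum. If the operator is also injective on compactly supported distributions, as the Gaussian blur is, the solution itself has a right-derivative in the sense of distributions. Its values and edges then depend smoothly on the datum in an open set of full Gaussian measure. Kernels of class $C^\infty$ do not suffice for the first two results.

**Résumé**

Nous étudions des problèmes de moindres carrés sur $\mathbb R^n$, $2\le n\le 7$, régularisés par la variation totale, pour des noyaux analytiques. Toute solution prend un nombre fini de valeurs, et l'observation ajustée admet partout une dérivée conique. Si l'opérateur est injectif sur les distributions à support compact, la solution est dérivable à droite au sens des distributions, et sa dépendance en la donnée est génériquement lisse.

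## 1. Introduction

We are concerned with the sensitivity of the problem

$$(P_z)\qquad \text{minimize }\ \tfrac12\|Lu-z\|_H^2+|Du|(\mathbb R^n)$$

to the datum $z$, an element of a Hilbert space $H$. Here $L$ is a linear observation operator and $2\le n\le7$.

Sokołowski [17] obtained right-derivatives of optimal solutions from the conical differentiability of a projection, in the sense of Haraux [11] and Mignot [13]. He also considered sets given by infinitely many inequalities, for which only limit points of the difference quotients are obtained in general. In his last example a derivative is a distribution carried by a moving boundary. Both features occur in $(P_z)$. The residual $z-Lu$ is the projection of $z$ onto a set with inequalities indexed by all closed hypersurfaces, and the discontinuities of $u$ move with $z$.

We assume that the range of $L^*$ consists of real analytic functions. This covers Gaussian blur, sampled or not, and Fourier data on a bounded set of frequencies. With no assumption on $z$ or on the solution we prove:

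1. Every solution is piecewise constant, with finitely many disjoint analytic edges (Theorem 1 and Proposition 4).
2. The map $z\mapsto Lu$ is conically differentiable at every point (Theorem 2).

If $L$ is also injective on compactly supported distributions, we prove:

3. The solution has a right-derivative at every datum, given by an auxiliary quadratic problem. It is a distribution, and it may contain a double layer, which describes the splitting of an edge (Theorem 3).
4. This derivative is linear in the direction exactly when the solution is nondegenerate. Consequently, for an open set of data of full Gaussian measure, the number of edges is locally constant and the edges move smoothly (Theorem 4).

For finitely many observations, the representer theorems [6,7] give the existence of one piecewise constant solution. They do not apply to infinite dimensional data. Convergence of level sets is studied in [8]. The closest work is that of De Castro, Duval and Petit [10]. For $C^1$ kernels in the plane, they prove stability of the number and shape of the edges as the noise and the regularization weight tend to zero. They assume that the image is piecewise constant and satisfies a nondegenerate source condition. At a fixed weight and for analytic kernels, we show that the finite structure always holds and that differentiability needs no nondegeneracy. We do not treat a vanishing weight, nor denoising.

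Directional differentiability is related in general to second order epi-differentiability [9], which has to be verified for each problem. The classical reduction of semi-infinite constraints [5] requires nondegenerate active indices, and this fails even for Gaussian blur (Example 3). Our finiteness argument adapts the one of Tomi [18] for surfaces of least area; see also Morgan [14]. The use of semialgebraic sets in Theorem 2 follows a familiar finite dimensional idea [4].

Section 2 deals with the projection, Section 3 with the right-derivative of the solution, and Section 4 with smooth dependence.

## 2. Conical Differentiability of Projection onto the Dual Set

Throughout, $2\le n\le7$ and $X=L^{n/(n-1)}(\mathbb R^n)$, so that $X'=L^n(\mathbb R^n)$. We write $J(u)=|Du|(\mathbb R^n)$ and $\operatorname{Per}(E)=J(1_E)$. We use the coarea formula and the inequality

$$c_n\|u\|_X\le J(u),\qquad u\in X,\tag{2.1}$$

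see [2]. Since $J$ is convex and positively homogeneous, $p\in\partial J(u)$ if and only if $p\in\partial J(0)$ and $\langle p,u\rangle=J(u)$.

Let $H$ be a separable real Hilbert space with scalar product $(\cdot,\cdot)$. Let $L:X\to H$ be bounded and linear, and assume:

**(H1)** For every $q\in H$ the function $L^*q$ is real analytic on $\mathbb R^n$.

By the closed graph theorem, $L^*$ is bounded from $H$ into $C^m(\bar B)$ for every ball $B$ and every $m$. Put

$$\kappa(q)=\max\{\langle L^*q,u\rangle : J(u)\le1\},\qquad K=\{q:\kappa(q)\le1\}=\{q: L^*q\in\partial J(0)\}.$$

By (2.1) the maximum is attained and $\kappa$ is a continuous seminorm. We denote by $P_K$ the projection in $H$ onto $K$.

**Definition 1.** $P_K$ is conically differentiable at $z$ if $(P_K(z+\tau h)-P_K(z))/\tau$ converges in $H$ as $\tau\downarrow0$, uniformly for $h$ in compact sets. The limit is denoted $P_K'(z;h)$.

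Since $P_K$ is nonexpansive, it suffices to prove convergence for each $h$.

**Definition 2.** An *atom* is a function $e=\varepsilon1_E$, where $\varepsilon=\pm1$ and $E$ is the bounded domain enclosed by a compact connected smooth hypersurface $\Sigma$. We call $\Sigma$ the *edge* of $e$. For $p\in\partial J(0)$, the set of *active* atoms is

$$M(p)=\{e:\langle p,e\rangle=J(e)\}.$$

Let $\nu$ be the outer normal of $E$. For small $\gamma\in C^1(\Sigma)$ we denote by $E_\gamma$ the domain enclosed by $\{x+\gamma(x)\nu(x):x\in\Sigma\}$, and put $e_\gamma=\varepsilon1_{E_\gamma}$.

### The Active Constraints

We need two known facts about bounded sets $F$ such that

$$\operatorname{Per}(F)\le\operatorname{Per}(G)+\Lambda|F\triangle G|\quad\text{whenever }F\triangle G\text{ lies in a ball of radius }1.\tag{2.2}$$

- Since $n\le7$, the boundary of $F$ is a hypersurface of class $C^{1,\theta}$, $\theta<1/2$ [12, Chapters 26 and 28].
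- Let $F_i$ have bounded perimeters, satisfy (2.2) with a common $\Lambda$, and converge in $L^1$ to a bounded smooth set $F$. Then, for large $i$, $\partial F_i$ is the normal graph of a function which tends to zero in $C^1(\partial F)$ [1, Theorem 4.2].

For planar versions of the next proposition compare [8,10].

**Proposition 1.** Let $p\in\partial J(0)$ be of class $C^\infty$.

(a) The edge of $\varepsilon1_E\in M(p)$ has mean curvature $\varepsilon p$, and it is analytic if $p$ is.

(b) If $p\in\partial J(u)$, then for almost every $s>0$ the function $u^s=1_{\{u>s\}}-1_{\{u<-s\}}$ is a finite sum of elements of $M(p)$.

(c) Distinct elements of $M(p)$ have disjoint edges.

(d) Let smooth $p_i\in\partial J(0)$ converge to $p$ in $L^n$ and locally uniformly, and let $e^i\in M(p_i)$. Then, along a subsequence, $e^i=e_{\gamma_i}$ for some $e\in M(p)$, with $\gamma_i\to0$ in $C^1$.

*Proof.* Call $F$ extremal for $p$ if $0<|F|<\infty$ and $\operatorname{Per}(F)=\int_Fp$. Choose $R$ such that the $L^n$ norm of $p$ outside $B_R$ is at most $c_n/2$. For an extremal set, (2.1) gives

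$$\tfrac12c_n|F|^{(n-1)/n}\le\int_{B_R}|p|.$$

This bounds $|F|$, and hence $\operatorname{Per}(F)$. Let $m(r)=|F\setminus B_r|$. For almost every $r>R$,

$$\operatorname{Per}(F\setminus B_r)=\operatorname{Per}(F)-\operatorname{Per}(F\cap B_r)-2m'(r)\le\int_{F\setminus B_r}p-2m'(r).$$

Therefore $\frac12c_nm^{(n-1)/n}\le-2m'$, and $F$ lies in a ball $B$ independent of $F$. The inequality $c_n|F|^{(n-1)/n}\le|F|\sup_B|p|$ bounds $|F|$ from below.

The set $F$ minimizes $\operatorname{Per}(G)-\int_Gp$, so it satisfies (2.2) with a fixed $\Lambda$. Its boundary is thus a $C^{1,\theta}$ hypersurface with mean curvature $p$, the mean curvature being the sum of the principal curvatures. It is smooth by Schauder theory, and analytic if $p$ is [15]. Applying this to $\varepsilon p$ gives (a).

In (d) all these bounds are uniform in $i$. Along a subsequence the sign $\varepsilon$ is constant and the sets converge in $L^1$ to a set $F$ with $|F|>0$. By lower semicontinuity $F$ is extremal for $\varepsilon p$, hence smooth. The second fact above gives the graph representation. It also shows that $\partial F$ is connected.

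For (b), the coarea formula shows that for almost every $s>0$ the set $\{u>s\}$ is null or extremal for $p$, and $\{u<-s\}$ is null or extremal for $-p$. If $F$ is extremal for $p$, each of the finitely many components of $\partial F$ encloses a domain $E_l$. With suitable signs,

$$1_F=\sum_l\varepsilon_l1_{E_l},\qquad \operatorname{Per}(F)=\sum_l\operatorname{Per}(E_l).$$

The inequalities $\varepsilon_l\int_{E_l}p\le\operatorname{Per}(E_l)$ add up to an equality, so each of these atoms is active. The same argument applies to $-p$.

For (c), let $e,\tilde e\in M(p)$. Let $Y$ be $E$ if $\varepsilon=1$ and its complement otherwise, and define $\tilde Y$ likewise. We have $p\in\partial J(e+\tilde e)$, and $Y\cap\tilde Y$, $Y\cup\tilde Y$ are upper level sets of $e+\tilde e$. Thus, up to null sets, all four sets have smooth, possibly empty, boundaries with mean curvature $p$.

Let $x$ lie on both edges. If the normals of $Y$ and $\tilde Y$ at $x$ are not opposite, then $x\in\partial(Y\cap\tilde Y)$. By the strong maximum principle, $Y=Y\cap\tilde Y=\tilde Y$ near $x$. If the normals are opposite, the smooth sets $Y\cap\tilde Y$ and $Y\cup\tilde Y$ have densities $0$ and $1$ at $x$, so $Y$ and $\tilde Y$ are complementary near $x$. In both cases the edges coincide near $x$. Being connected, they are equal. The signs agree since $\varepsilon\int_Ep>0$. q.e.d.

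### Reduction to One Variable

Fix $q_0\in K$, $p=L^*q_0$, and $e=\varepsilon1_E\in M(p)$ with edge $\Sigma$. For a function $f$ on $\Sigma$, let $[f]$ be the measure $\psi\mapsto\varepsilon\int_\Sigma f\psi$. Put

$$\Phi(\gamma,q)=\operatorname{Per}(E_\gamma)-(Le_\gamma,q).$$

If $S$ is the shape operator of $\Sigma$ and $\omega(x,r)=\det(I+rS(x))$, then

$$\Phi(\gamma,q)=\int_\Sigma\Big\{\omega(x,\gamma)\sqrt{1+|(I+\gamma S)^{-1}\nabla\gamma|^2}-\varepsilon\int_0^{\gamma}(L^*q)(x+r\nu)\,\omega(x,r)\,dr\Big\}-(Le,q).\tag{2.3}$$

We have $\Phi(\cdot,q_0)\ge0=\Phi(0,q_0)$. The second variation at $0$ is the quadratic form of

$$A=-\Delta_\Sigma-|S|^2-\varepsilon\,\partial_\nu p,$$

so $A\ge0$. Since $\Sigma$ is connected, the first eigenvalue $\mu\ge0$ of $A$ is simple. Let $\varphi>0$ be its eigenfunction, normalized in $L^2(\Sigma)$, and let $\Pi$ be the orthogonal projection onto $\varphi^\perp$. On $\varphi^\perp$ the form of $A$ is coercive in $H^1(\Sigma)$, even if $\mu=0$. Using the inverse on $\varphi^\perp$, we set

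$$\xi(v)=A^{-1}\Pi(\varepsilon L^*v|_\Sigma),\qquad v\in H.$$

**Proposition 2.** Near $(0,q_0)\in\mathbb R\times H$ there is a $C^\infty$ map $(w,q)\mapsto\gamma(w,q)\in C^{2,1/2}(\Sigma)$, with $\gamma(0,q_0)=0$ and $\int_\Sigma\gamma(w,q)\varphi=w$, which has the following properties. Here $e(w,q)=e_{\gamma(w,q)}$ and $g(w,q)=\Phi(\gamma(w,q),q)$.

(a) $\partial_w\gamma(0,q_0)=\varphi$ and $\partial_q\gamma(0,q_0)v=\xi(v)$.

(b) The function $g$ is smooth and $\nabla_qg(w,q)=-Le(w,q)$. The function $g(\cdot,q_0)$ is analytic and nonnegative, $g(0,q_0)=0$, and $\partial_w^2g(0,q_0)=\mu$.

(c) Let $(\gamma,q)$ be near $(0,q_0)$ in $C^1(\Sigma)\times H$, and let $w=\int_\Sigma\gamma\varphi$. Then $\Phi(\gamma,q)\ge g(w,q)$, with equality only for $\gamma=\gamma(w,q)$.

*Proof.* By (2.3), the $L^2(\Sigma)$-gradient $\nabla_\gamma\Phi$ is a smooth map from a neighbourhood of $(0,q_0)$ in $C^{2,1/2}\times H$ into $C^{0,1/2}$. Its derivative at that point is $(\gamma,v)\mapsto A\gamma-\varepsilon L^*v|_\Sigma$. For $q=q_0$ it is analytic in $\gamma$, because $p$ extends holomorphically to a complex neighbourhood of $\Sigma$.

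We solve

$$\Pi\nabla_\gamma\Phi(w\varphi+\zeta,q)=0,\qquad\zeta\perp\varphi,$$

by the implicit function theorem and put $\gamma=w\varphi+\zeta$. The analytic version of the theorem applies for $q=q_0$. Differentiation gives (a). It also gives (b), since $\partial_q\gamma\perp\varphi$.

By (2.3), the second derivative of $\Phi$ in $\gamma$, as a form on $H^1(\Sigma)$, depends continuously on $(\gamma,q)\in C^1\times H$. Hence $\Phi(\cdot,q)$ is strictly convex on the intersection of a small $C^1$ ball with each hyperplane $\int\gamma\varphi=w$. Its critical point there is $\gamma(w,q)$, which proves (c). q.e.d.

**Theorem 1.** Let $2\le n\le7$ and let $p\in\partial J(0)$ be real analytic. Then $M(p)$ is a finite set $\{e_1,\dots,e_N\}$, $N\ge0$, with disjoint analytic edges. Moreover, $p\in\partial J(u)$ if and only if

$$u=\sum_{j=1}^Na_je_j,\qquad a_j\ge0.\tag{2.4}$$

*Proof.* Proposition 2 applies with $H=\mathbb R$, $Lu=\langle p,u\rangle$ and $q_0=1$. By Proposition 1(d), $M(p)$ is compact in $L^1$. Suppose it is infinite. Its accumulation points then form a nonempty compact set. Choose one of them, $e=\varepsilon1_E$, with $|E|$ maximal.

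There are active atoms $e_{\gamma_i}\ne e$ with $\gamma_i\to0$ in $C^1$. By Proposition 2(b),(c), we have $\gamma_i=\gamma(w_i,q_0)$ and $g(w_i,q_0)=0$, where $0\ne w_i\to0$. The analytic function $g(\cdot,q_0)$ therefore vanishes near $0$. So all the $e(w,q_0)$ with $w$ small are active, and all are accumulation points of $M(p)$. But

$$\frac{d}{dw}|E_{\gamma(w,q_0)}|\Big|_{w=0}=\int_\Sigma\varphi>0,$$

which contradicts the choice of $e$.

If $p\in\partial J(u)$, then $u=\int_0^\infty u^s\,ds$ in $X$, and Proposition 1(b) gives (2.4). Conversely, (2.4) implies $\langle p,u\rangle=\sum a_jJ(e_j)\ge J(u)$. q.e.d.

From now on $M(L^*q_0)=\{e_1,\dots,e_N\}$, and the objects attached to $e_j$ carry the index $j$. Since $e_j$ is isolated, $g_j(\cdot,q_0)$ vanishes at $0$ to a finite even order $2k_j$.

**Proposition 3.** For every sufficiently small $\delta>0$ there are a neighbourhood $V$ of $q_0$ and a constant $c>0$ such that:

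(a) If $q\in V\cap K$, then $g_j(w,q)\ge0$ for all $j$ and $|w|\le\delta$. Every element of $M(L^*q)$ has the form $e_j(w,q)$, with $|w|<\delta$ and $g_j(w,q)=0$.

(b) If $q\in V\setminus K$, then $g_j(w,q)\le-c(\kappa(q)-1)$ for some $j$ and some $|w|<\delta$.

*Proof.* The inequality in (a) follows from the definition of $K$. If the second assertion failed for a sequence $q_i\to q_0$, Propositions 1(d) and 2(c) would give a contradiction.

In (b), the point $\hat q=q/\kappa(q)\in K$ tends to $q_0$ as $q\to q_0$ outside $K$. A maximizer $u$ in the definition of $\kappa(\hat q)=1$ is nonzero and satisfies $L^*\hat q\in\partial J(u)$. Hence $L^*\hat q$ has an active atom, which by (a) is some $e_j(w,\hat q)$. Proposition 2(c) gives

$$g_j(w,q)\le\Phi_j(\gamma_j(w,\hat q),q)=(1-\kappa(q))\,J(e_j(w,\hat q)).$$

The last factor is bounded from below. q.e.d.

### Differentiability of the Projection

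**Theorem 2.** Let $2\le n\le7$ and assume (H1). Then $P_K$ is conically differentiable at every point of $H$.

*Proof.* Fix $z,h\in H$, and put $q_0=P_K(z)$, $y=z-q_0$. The quotient $v_\tau=(P_K(z+\tau h)-q_0)/\tau$ satisfies $\|v_\tau\|\le\|h\|$ and minimizes

$$I_\tau(v)=\tfrac12\|v-h\|^2-(y,v)/\tau\qquad\text{over }K_\tau=(K-q_0)/\tau.$$

Both terms of $I_\tau$ are nonnegative on $K_\tau$, and $0\in K_\tau$. Let $m=\liminf_{\tau\downarrow0}I_\tau(v_\tau)$. Choose $\tau_i\downarrow0$ realizing $m$, such that $v_{\tau_i}\rightharpoonup v$ and $-(y,v_{\tau_i})/\tau_i\to\ell\ge0$. Then

$$\tfrac12\|v-h\|^2+\ell\le m.\tag{2.5}$$

We shall construct almost optimal points close to $v$ for *all* small $\tau$.

*Step 1: a polynomial model.* By a smooth change of the variable $w$, used in this proof only, we arrange that $g_j(w,q_0)=w^{2k_j}$. Let

$$\pi_j(w;x)=\sum_{l<2k_j}(b_{jl},x)\,w^l,\qquad b_{jl}\in H,$$

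be the Taylor polynomial of $w\mapsto(Le_j(w,q_0),x)$. By Proposition 2,

$$R_j(x):=-\tfrac12\partial_q^2g_j(0,q_0)(x,x)=\tfrac12\int_{\Sigma_j}\xi_j(x)A_j\xi_j(x).$$

This is a continuous nonnegative quadratic form, so it is weakly lower semicontinuous.

Let $\|x\|\le\|h\|+1$ and $|w|\le\delta\le1$. Taylor's formula gives

$$\big|g_j(w,q_0+\tau x)-w^{2k_j}+\tau\pi_j(w;x)+\tau^2R_j(x)\big|\le C_0\tau w^{2k_j}+o(\tau^2)\tag{2.6}$$

uniformly. Indeed, the error is $O(\tau w^{2k_j}+\tau^2|w|+\tau^3)$, and $\tau^2|w|\le\tau w^{2k_j}+\tau^{2+1/(2k_j)}$.

*Step 2: from a sequence to an interval.* Let $H_0$ be the finite dimensional space spanned by $y$ and the $b_{jl}$, and let $P_0$ be the orthogonal projection onto it. Fix $\eta\in(0,1)$. Let $T$ be the set of $\tau>0$ for which some $x\in H_0$ satisfies

$$\begin{gathered}\|x-P_0v\|\le\eta,\qquad-(y,x)\le\tau(\ell+\eta),\\ w^{2k_j}-\tau\pi_j(w;x)\ge\tau^2(R_j(v)-\eta)\quad\text{for all }j\text{ and }|w|\le\delta.\end{gathered}\tag{2.7}$$

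For large $i$ we have $\tau_i\in T$, with $x=P_0v_{\tau_i}/(1+C_0\tau_i)$. This follows from (2.6), Proposition 3(a) and the weak lower semicontinuity of $R_j$. By the Tarski–Seidenberg theorem, $T$ is a finite union of points and intervals. Hence it contains an interval $(0,\tau_0)$.

*Step 3: return to $K$.* Below, $C$ does not depend on $\eta$. For $\tau<\tau_0$ take $x$ from (2.7) and put

$$x_\tau=(1-C_0\tau)(x+v-P_0v).$$

Then $\|x_\tau-v\|\le\eta+O(\tau)$. By (2.6) and (2.7), $g_j(w,q_0+\tau x_\tau)\ge-C\eta\tau^2$ for small $\tau$, all $j$ and $|w|\le\delta$. Proposition 3(b) yields $\theta_\tau\in[1-C\eta\tau^2,1]$ such that $\theta_\tau(q_0+\tau x_\tau)\in K$. The point

$$\tilde v_\tau=\theta_\tau x_\tau-(1-\theta_\tau)q_0/\tau$$

belongs to $K_\tau$. In view of (2.5) and (2.7),

$$\limsup_{\tau\downarrow0}\|\tilde v_\tau-v\|\le\eta,\qquad\limsup_{\tau\downarrow0}I_\tau(\tilde v_\tau)\le m+C\eta.$$

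Strong convexity gives $\frac12\|\tilde v_\tau-v_\tau\|^2\le I_\tau(\tilde v_\tau)-I_\tau(v_\tau)$. Therefore $\limsup\|v_\tau-v\|\le\eta+C\sqrt\eta$. Since $\eta$ is arbitrary, $v_\tau\to v$. q.e.d.

**Example 1.** Theorems 1 and 2 fail if analyticity is replaced by $C^\infty$ smoothness. Let $H=\mathbb R^2$ and $\Gamma\in C_c^\infty((0,\infty);\mathbb R^2)$, and define $L$ by

$$L^*q=\operatorname{div}\big((\Gamma(|x|)\cdot q)\,x/|x|\big).$$

Integration by parts and the test functions $\pm1_{B_r}$ show that $K=\{q:|\Gamma(r)\cdot q|\le1\text{ for all }r\}$.

Put $\nu_i=(\cos2^{-i},\sin2^{-i})$. Let $\Gamma$ run along the polygonal line through $0,\nu_1,\nu_2,\dots$ to $(1,0)$, and then straight back to $0$. It spends time $i^{-2}$ on $[\nu_i,\nu_{i+1}]$, with a fixed profile which is flat at both ends. This curve is smooth, since $2^{-i}i^{2m}\to0$ for every $m$. Then $K=\{q:|\nu_i\cdot q|\le1\text{ for all }i\}$ is a set of the type found by Shapiro [16].

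We have $P_K(2,0)=(1,0)$. With $\theta=2^{-i}$, the vertex of $K$ with normals $\nu_i,\nu_{i+1}$ is $(1,\frac34\theta)+O(\theta^2)$. It is the projection of $(2,\tau)$ for some $\tau\sim\frac54\theta$ and for some $\tau\sim\frac74\theta$. The second component of the difference quotient thus has the limit points $3/5$ and $3/7$.

Let $\Gamma$ also rest at $\nu_1$ for $r$ in an interval. Then $L^*\nu_1\in\partial J(u)$ for every radially nonincreasing $u\in X$ whose gradient is supported in the corresponding annulus. Such a function may take a continuum of values.

## 3. The Regularized Optimization Problem

We return to $(P_z)$, posed over $X$.

**Proposition 4.** Assume (H1). For every $z\in H$, problem $(P_z)$ has a solution. Every solution $u$ satisfies $Lu=z-P_K(z)$ and has the form (2.4), with $p=L^*P_K(z)$.

*Proof.* Existence follows from (2.1) and weak lower semicontinuity. A function $u$ is optimal if and only if $q=z-Lu$ satisfies $L^*q\in\partial J(u)$. In that case $q\in K$, and

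$$(z-q,\tilde q-q)=\langle L^*\tilde q,u\rangle-J(u)\le0\qquad\text{for all }\tilde q\in K.$$

Thus $q=P_K(z)$, and Theorem 1 applies. q.e.d.

The formula $(Ld,q)=\langle d,L^*q\rangle$ extends $L$ to compactly supported distributions $d$. To differentiate $u$ itself we assume:

**(H2)** $L$ is injective on compactly supported distributions.

The solution $u=u(z)$ is then unique.

**Example 2.** Both hypotheses hold for convolution with a Gaussian, observed in $L^2(\Omega)$ for any nonempty open $\Omega\subset\mathbb R^n$. They also hold for $Lu=\hat u|_\Omega$, where $\Omega$ is a bounded set of frequencies of positive measure and $L^2(\Omega;\mathbb C)$ is regarded as a real space. Boundedness follows from the Young and Hausdorff–Young inequalities. For (H2), note that $Ld$ is the restriction of an entire function, which vanishes identically only if $d=0$. Finitely many samples of a Gaussian convolution satisfy (H1) only.

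Fix $z$, and write $q_0=P_K(z)$ and $u=\sum a_je_j$. Let $B$ be a ball containing all the $\bar E_j$. Introduce the distributions

$$e_j'=\partial_we_j(0,q_0)=[\varphi_j],\qquad e_j''=\partial_w^2e_j(0,q_0).$$

The second is the sum of the double layer $\psi\mapsto\varepsilon_j\int_{\Sigma_j}\varphi_j^2\,\partial_\nu\psi$ and a measure on $\Sigma_j$. Put $\chi_j=\frac13\partial_w^4g_j(0,q_0)\ge0$ if $\mu_j=0$, and $\chi_j=0$ otherwise.

Consider distributions of the form

$$d=\sum_{j=1}^N\big(\alpha_je_j+[f_j]+\rho_je_j''\big),\qquad\alpha_j,\rho_j\in\mathbb R,\quad f_j\in H^1(\Sigma_j).\tag{3.1}$$

This representation is unique. Indeed, the edges are disjoint, $e_j''$ is not a measure, and $[f_j]$ is a singular measure. Let $\mathcal S(z)$ be the convex cone of those $d$ for which

$$\alpha_j\ge0,\ \ f_j=0,\ \ \rho_j=0\quad\text{if }a_j=0;\qquad\qquad\rho_j\ge0,\ \ \mu_j\rho_j=0\quad\text{if }a_j>0.$$

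**Theorem 3.** Let $2\le n\le7$ and assume (H1), (H2). Let $z,h\in H$ be arbitrary and $z_\tau=z+\tau h+o(\tau)$. Then, as $\tau\downarrow0$,

$$u(z_\tau)=u(z)+\tau d+o(\tau)\qquad\text{in the norm of }C^2(\bar B)'.$$

The right-derivative $d$ is the unique minimizer over $\mathcal S(z)$ of

$$\frac12\|Ld-h\|^2+\sum_{j:\,a_j>0}\frac1{2a_j}\Big(\int_{\Sigma_j}\big(|\nabla f_j|^2-(|S_j|^2+\varepsilon_j\partial_\nu L^*q_0)f_j^2\big)+\chi_j\rho_j^2\Big),\tag{3.2}$$

and $P_K'(z;h)=h-Ld$. Moreover, there is a constant $C_z$ such that

$$\|u(\tilde z)-u(z)\|_{L^1}\le C_z\|\tilde z-z\|^{1/2}\qquad\text{for all }\tilde z\text{ near }z.\tag{3.3}$$

*Proof. Step 1: existence of the derivative.* Write $q_\tau=P_K(z_\tau)=q_0+\tau v_\tau$. By Theorem 2, $v_\tau\to v=P_K'(z;h)$. By Propositions 3 and 4,

$$u(z_\tau)=\sum_j\int e_j(w,q_\tau)\,dm_{j\tau}(w).$$

Here $m_{j\tau}\ge0$ is a finite combination of Dirac masses at zeros of $g_j(\cdot,q_\tau)$, and these zeros tend to $0$. The total masses are bounded, because $\sum_j\int J(e_j(w,q_\tau))\,dm_{j\tau}=(z_\tau-q_\tau,q_\tau)$. Put

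$$\alpha_{j\tau}=\frac1\tau\Big(\int dm_{j\tau}-a_j\Big),\qquad\beta_{j\tau}=\frac1\tau\int w\,dm_{j\tau},\qquad\rho_{j\tau}=\frac1{2\tau}\int w^2\,dm_{j\tau}.$$

The map $(w,q)\mapsto e_j(w,q)$ is of class $C^2$ with values in $C^2(\bar B)'$, as one sees in the normal coordinates of (2.3). Hence

$$e_j(w,q_\tau)=e_j+we_j'+\tfrac12w^2e_j''+\tau[\xi_j(v_\tau)]+o(w^2+\tau).$$

Integration gives

$$\frac{u(z_\tau)-u}{\tau}=\sum_j\Big(\alpha_{j\tau}e_j+\beta_{j\tau}e_j'+\rho_{j\tau}e_j''+[\xi_j(v_\tau)]\int dm_{j\tau}\Big)+o\Big(1+\sum_j\rho_{j\tau}\Big).\tag{3.4}$$

Apply $L$ to (3.4). The left side becomes $(z_\tau-z)/\tau-v_\tau$, which tends to $h-v$. By (H2), the $3N$ vectors $Le_j,Le_j',Le_j''$ are linearly independent. It follows first that the coefficients $\alpha_{j\tau},\beta_{j\tau},\rho_{j\tau}$ are bounded. Then $\int dm_{j\tau}\to a_j$, the remainder tends to zero, and so the coefficients converge to limits $\alpha_j,\beta_j,\rho_j$. Thus the derivative $d$ exists and has the form (3.1), with

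$$f_j=\beta_j\varphi_j+a_j\xi_j(v),\qquad Ld=h-v.\tag{3.5}$$

The boundedness of the coefficients used only $\|z_\tau-z\|=O(\tau)$. It therefore holds along any sequence $\tilde z\to z$, with $\tau=\|\tilde z-z\|$. Since $\|e_j(w,q)-e_j\|_{L^1}\le C(|w|+\|q-q_0\|)$, the Cauchy–Schwarz inequality gives (3.3).

*Step 2: the conditions to be verified.* Fix $j$ and omit it from the notation. Put $b_0=(Le,v)$, $b_1=(Le',v)$ and $b_2=(Le'',v)$. We shall prove:

$$\begin{aligned}&a=0:&&\alpha\ge0,\quad b_0\le0,\quad\alpha b_0=0,\quad\beta=\rho=0;\\&a>0:&&b_0=0,\quad\mu\beta=ab_1,\quad\mu\rho=0;\\&a>0,\ \mu=0:&&\chi\rho\ge ab_2,\quad\rho(\chi\rho-ab_2)=0.\end{aligned}\tag{3.6}$$

By (3.5), the relation $\mu\beta=ab_1$ means that $Af=a\varepsilon L^*v|_\Sigma$. Also $\rho\ge0$. So (3.6) says that $d\in\mathcal S(z)$ satisfies the first order optimality conditions of the convex problem (3.2). All minimizers of (3.2) have the same image under $L$, and uniqueness follows from (H2).

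Write $g_0=g(\cdot,q_0)$ and $g_\tau=g(\cdot,q_\tau)=g_0-\tau W_\tau$. By Proposition 2(b), $W_\tau$ converges with all its derivatives to $W(w)=(Le(w,q_0),v)$, and $W^{(l)}(0)=b_l$ for $l=0,1,2$. Since $g_\tau\ge0$,

$$g_\tau=g_\tau'=0,\qquad g_\tau''\ge0\qquad\text{on the support of }m_\tau.\tag{3.7}$$

*Step 3: the first two lines of (3.6).* The inequality $g_\tau(0)\ge0$ gives $b_0\le0$. If $a>0$ or $\alpha>0$, then $m_\tau\ne0$ for small $\tau$. On its support $W_\tau=g_0/\tau\ge0$, so $b_0=0$. If $a=0$, the mass of $m_\tau$ is $\tau\alpha_\tau$, whence $\alpha\ge0$ and $\beta=\rho=0$.

From now on $a>0$. The barycentre $\bar w_\tau$ of $m_\tau$ is $O(\tau)$, because $\beta_\tau$ is bounded. In particular,

$$\rho=0\quad\text{if }m_\tau\text{ is a single Dirac mass along some sequence }\tau\downarrow0.\tag{3.8}$$

If $\mu>0$, then $g_\tau$ is strictly convex near $0$, so (3.8) applies and $\rho=0$.

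By (3.7), $\int g_0'\,dm_\tau=\tau\int W_\tau'\,dm_\tau$. If $\mu>0$, we use $g_0'=\mu w+O(w^2)$ and $\rho=0$. If $\mu=0$, we use $g_0'=O(|w|^3)$. In both cases division by $\tau$ yields $\mu\beta=ab_1$.

*Step 4: the case $\mu=\chi=0$.* Here $0\le g_0''\le Cw^4$ near $0$. Integrating the inequality in (3.7) against $m_\tau$ gives $b_2\le0$. If $b_2<0$, then $g_\tau$ is strictly convex on a fixed neighbourhood of $0$, and $\rho=0$ by (3.8).

*Step 5: the case $\mu=0$, $\chi>0$.* Now $g_\tau^{(4)}>0$ near $0$, so $m_\tau$ has at most two points of support. If it has one point along some sequence, then $\rho=0$. Moreover $0\le g_\tau''(\bar w_\tau)=-\tau b_2+o(\tau)$, so $b_2\le0$, as required.

Otherwise, for all small $\tau$, the support consists of two points $\bar w_\tau-t_1$ and $\bar w_\tau+t_2$, with $t_1,t_2>0$. The variance of the normalized measure is $\sigma=t_1t_2$, so

$$\sigma/\tau\to2\rho/a.$$

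Put $t=t_1-t_2$. Hermite interpolation at the two double zeros gives

$$g_\tau(\bar w_\tau+s)=(s^2+ts-\sigma)^2\,r_\tau(s).$$

The factor $r_\tau$ is a fourth divided difference of $g_\tau$. It is bounded in $C^3$, and $r_\tau(0)\to g_0^{(4)}(0)/24=\chi/8$.

We compare Taylor coefficients at $s=0$. The coefficient of $s^3$ on the left is $O(\tau)$, since $g_0'''(0)=0$ and $\bar w_\tau=O(\tau)$. On the right it is $t(2r_\tau(0)+tr_\tau'(0))+O(\tau)$. As $t\to0$, this gives $t=O(\tau)$. The coefficients of $s^2$ then give

$$-\tfrac12\tau b_2+o(\tau)=-2\sigma r_\tau(0)+O(\tau^2).$$

In the limit $ab_2=\chi\rho$, which completes (3.6). q.e.d.

**Remark 1.** If $J$ is multiplied by a weight $\lambda>0$, the solution is $\lambda u(z/\lambda)$. Theorem 3 therefore gives one-sided derivatives with respect to $\lambda$ as well.

**Remark 2.** If $a_j>0$ and $\mu_j=0$, then $\rho_j>0$ for the direction $h=Le_j''$. Otherwise (3.6) would give $(h,v)\le0$. A projection satisfies $(h,v)\ge\|v\|^2$, so $v=0$. Then $d=e_j''$ by (H2), and $\rho_j=1$, a contradiction.

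**Example 3.** Every order $2k$ occurs for convolution with a Gaussian, with $H=L^2(\mathbb R^n)$. Choose $b>0$ such that $\int_0^\infty(1-s^2)^{2k-1}e^{-bs^2}ds=0$. This is possible since the integral is negative for small $b$ and positive for large $b$. Put

$$\vartheta(r)=C\int_0^r(1-s^2)^{2k-1}e^{-bs^2}ds,\qquad\vartheta(1)=1.$$

Then $\vartheta$ is an odd polynomial times $e^{-br^2}$, and $0\le\vartheta(r)<1$ for $r\ge0$, $r\ne1$. The function

$$p=\operatorname{div}\big(\vartheta(|x|/R)\,x/|x|\big)$$

belongs to $\partial J(0)$, and $M(p)=\{1_{B_R}\}$. It is a polynomial times a Gaussian. For large $R$ the Fourier transform shows that $p=L^*q_0$ with $q_0\in H$.

The solution for $z=q_0+L1_{B_R}$ is $1_{B_R}$. The eigenfunction $\varphi$ is constant, $\gamma(w,q_0)=w\varphi$, and

$$g(w,q_0)=\operatorname{Per}(B_r)\,(1-\vartheta(r/R)),\qquad r=R+w\varphi.$$

This vanishes to order $2k$. For $k\ge2$, Remark 2 gives a direction in which the right-derivative is not a measure. For $k=2$, Step 5 shows that the edge splits into two edges at a distance of order $\sqrt\tau$, each carrying asymptotically half of the jump. Thus the exponent $1/2$ in (3.3) cannot be improved.

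## 4. Linearity and Stability of the Right-Derivative

**Definition 3.** A datum $z$ is *nondegenerate* if $a_j>0$ and $\mu_j>0$ for every $e_j\in M(L^*P_K(z))$.

This is the counterpart, at a fixed weight, of the condition assumed in [10].

**Theorem 4.** Let $2\le n\le7$ and assume (H1), (H2). The following are equivalent:

(i) $z$ is nondegenerate.

(ii) The map $h\mapsto P_K'(z;h)$ is linear.

(iii) For $\tilde z$ near $z$,

$$u(\tilde z)=\sum_{j=1}^Na_j(\tilde z)\,(e_j)_{\gamma_j(\tilde z)},$$

where $a_j(\cdot)>0$ and $\gamma_j(\cdot)\in C^{2,1/2}(\Sigma_j)$ are $C^\infty$ functions with $\gamma_j(z)=0$.

The nondegenerate data form an open dense set. Its complement is null for every nondegenerate Gaussian measure on $H$.

*Proof.* Assume (ii). By (H2) the right-derivative $d$ is linear in $h$, and so are its coefficients in (3.1). A nonnegative linear functional vanishes. If $a_j=0$, then $\alpha_j\ge0$ for all $h$, while (3.2) gives $\alpha_j=1$ for $h=Le_j$. If $a_j>0$ and $\mu_j=0$, then $\rho_j\ge0$ for all $h$, while $\rho_j>0$ for some $h$ by Remark 2. Both cases are impossible, which proves (i).

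Assume (i). For $q$ near $q_0$, the function $g_j(\cdot,q)$ has a unique minimizer $w_j(q)$ near $0$, which is smooth in $q$. Put

$$G_j(q)=g_j(w_j(q),q),\qquad\hat e_j(q)=e_j(w_j(q),q).$$

Then $\nabla G_j=-L\hat e_j$. The full equation $\nabla_\gamma\Phi_j=0$ holds at $\gamma_j(w_j(q),q)$, so $D\hat e_j(q_0)v=[A_j^{-1}(\varepsilon_jL^*v|_{\Sigma_j})]$. Consider the system

$$q+\sum_j\tilde a_jL\hat e_j(q)=\tilde z,\qquad G_j(q)=0,\quad j=1,\dots,N.$$

Its derivative with respect to $(q,\tilde a)$ at $(q_0,a)$ is

$$(v,\alpha)\mapsto\Big(Qv+\sum_j\alpha_jLe_j,\ \big(-(Le_j,v)\big)_j\Big),\qquad Qv=v+\sum_ja_jL[A_j^{-1}(\varepsilon_jL^*v|_{\Sigma_j})].$$

The operator $Q$ is symmetric, $Q\ge I$, and the $Le_j$ are independent. So the derivative is invertible, and the system has a smooth local solution $(q(\tilde z),a(\tilde z))$ with $a_j(\tilde z)>0$.

By Proposition 3, $q(\tilde z)\in K$, and its active atoms are exactly the $\hat e_j(q(\tilde z))$. Hence $\sum_ja_j(\tilde z)\hat e_j(q(\tilde z))$ solves $(P_{\tilde z})$, which is (iii). The first eigenvalues attached to these atoms depend continuously on $\tilde z$, so the set of nondegenerate data is open.

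If (iii) holds, then $P_K(\tilde z)=\tilde z-Lu(\tilde z)$ is smooth near $z$, and (ii) follows.

Finally, a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a set which is null for every nondegenerate Gaussian measure [3, Chapter 6, in particular Theorem 6.42]. We apply this to $P_K$ and use the implication from (ii) to (i). Density follows because these measures have full support. q.e.d.

**Example 4.** Let $L$ be the Gaussian convolution or the Fourier operator of Example 2, observed on $\Omega$. Let $u_0\in X$ be arbitrary, and let $z=Lu_0+\zeta$, where $\zeta$ is a nondegenerate Gaussian random element of $H$.

For every realization of $\zeta$, the reconstruction $u(z)$ takes finitely many values. With probability one, $z$ is nondegenerate. The function $\tilde z\mapsto\int u(\tilde z)\psi$ is then of class $C^\infty$ near $z$ for each test function $\psi$. The derivative of $u$ in the direction $h$ is the measure $d$ given by

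$$\langle d,\psi\rangle=\sum_{j=1}^N\varepsilon_j\Big(\alpha_j\int_{E_j}\psi\,dx+\int_{\Sigma_j}f_j\psi\Big),$$

where $(\alpha_j,f_j)$ is the unique solution of the linear system

$$A_jf_j=a_j\varepsilon_jL^*(h-Ld)\ \text{ on }\Sigma_j,\qquad\int_{E_j}L^*(h-Ld)\,dx=0,\qquad j=1,\dots,N.$$
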